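\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\thor}{\theta_{\mathrm{Oracle}}}
\allowdisplaybreaks

\title{\bf Minimax Optimal Policy Evaluation under Diffusion Models with Jump Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time Reinforcement Learning (RL) often has to learn a diffusion model from trajectories that contain jumps. Jiang, Kim, Quintos and Wang showed that their Mean-Square Bipower Variation Error (MSBVE) algorithm removes the jump variation from the learning objective. A second bias persists for nonlinear value functions, and they left its removal open. In this paper, we remove it and determine the best attainable accuracy. Given $K$ episodes, a time step $\Delta$, and jumps of activity $\beta\in[0,1)$, a filtered algorithm estimates their oracle parameter at the rate $K^{-1/2}+\{\Delta\log(1/\Delta)\}^{(1-\beta)/2}$. Since the oracle itself can differ from the true value function, we also propose a Soft-Median Temporal Difference (SMTD) algorithm. It needs no threshold and, for a correctly specified and identified family, estimates the true value function of the latent diffusion at the rate $K^{-1/2}+\Delta^{(1-\beta)/2}$. We prove that both rates are minimax optimal over adapted jumps. In particular, the logarithm in the first rate cannot be removed.
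\end{abstract}

\section{Introduction}\label{sec-intro}

In Reinforcement Learning (RL), an agent judges a policy by its value function, the expected reward that the policy collects from a given time and state. Most methods for improving a policy start from an estimate of this function, so a systematic error in the estimate is passed on to later decisions.

When the state evolves in continuous time, the usual tool is the temporal-difference (TD) error of \citet{doya}. For diffusions, \citet{jia} proved that minimizing the Mean-Square TD Error (MSTDE) amounts to minimizing an expected quadratic variation, which need not give the true value function. They showed that martingale orthogonality conditions are the appropriate substitute. Learning methods for jump diffusions have been developed by \citet{gao} and \citet{guo}, among others. These methods treat the jumps as part of the environment to be learned.

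In other applications the jumps are noise, and the object of interest is the latent diffusion. \citet{jiang} formulated this problem and proposed the Mean-Square Bipower Variation Error (MSBVE), based on the bipower variation of \citet{bns}. Their main theorem shows that the squared jumps disappear from the limiting objective. However, the gradient of the value function is still evaluated along the contaminated path. MSBVE therefore misses their oracle parameter for nonlinear value functions, even with unlimited data, and they left the correction of this bias for future work.

In this paper, we solve that problem and find its optimal rate. Suppose that $K$ episodes are observed with time step $\Delta=T/n$ and that the $\beta$th powers of the jumps are summable for some $\beta\in[0,1)$. The jumps may be infinite in number, asymmetric, and dependent on the Brownian motion. Theorem \ref{thm1} shows that the Mean-Square Filtered TD Error (MSFTDE) algorithm reaches the oracle with error of order $K^{-1/2}+(\Delta\log n)^{(1-\beta)/2}$. Theorem \ref{thm2} shows that the Soft-Median TD (SMTD) algorithm, which takes a smoothed median of three consecutive TD errors, reaches the true value function with error of order $K^{-1/2}+\Delta^{(1-\beta)/2}$. Theorem \ref{thm3} shows that no estimator improves either rate.

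The closest earlier results come from high-frequency statistics. Discarding large increments is due to \citet{mancini}, and \citet{jiang} use it to prepare one of their data sets. For L\'evy processes, \citet[Proposition 6]{gci} show that this filter recovers the continuous part with error $o_P(\Delta^{(1-p)/2})$ for every $p\le1$ above the Blumenthal--Getoor index. \citet{glm} use it for efficient drift estimation in ergodic models when the time step is small enough. This restriction is relaxed by \citet{amorino} for a known jump law and by \citet{mies} for symmetric jumps. Medians have been applied to absolute returns by \citet{ads} to estimate volatility, and to signed returns by \citet{laurent} to remove a drift. Lower bounds for integrated volatility under jumps are due to \citet{jr}, and \citet{liu} uses jumps adapted to the sampling grid to make two volatility levels produce identically distributed observations. Our lower bound for the value function uses the same device for the drift. To our knowledge, three things are new: the SMTD algorithm and the cancellation that makes it valid under state-dependent volatility, an upper bound free of the loss caused by thresholding, and the exact minimax rates for both targets.

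Section \ref{sec-2} sets out the model. Section \ref{sec-3} describes the two algorithms and states the upper and lower bounds. Section \ref{sec-4} works out examples, and Section \ref{sec-5} concludes. The proofs are collected in Appendix \ref{app}.

\section{Model Setup}\label{sec-2}

We fix a policy and a horizon $T<\infty$. Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space $(\Omega,\F,\{\F_t\},P)$ satisfying the usual conditions. The observed state is an adapted c\`adl\`ag process in $\R^d$ of the form
\begin{equation}\label{model}
X_t=X_t^C+\sum_{0<s\le t}z_s,\qquad X_t^C=X_0+\int_0^tb(s,X_s)ds+\int_0^t\sigma(s,X_{s-})dW_s,
\end{equation}
where $z_s=X_s-X_{s-}$. The model of \citet{jiang} is the case in which the sum equals $\int_0^tL(s,X_{s-})dN_s$ for a vector $N$ of counting processes independent of $W$.

Let $r$ and $h$ be real-valued running and terminal rewards. The value function $J$ of the latent diffusion is the classical solution of
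\begin{equation}\label{pde}
\mathcal LJ+r=0,\quad J(T,\cdot)=h,\qquad \mathcal Lf:=\partial_tf+b\cdot\nabla f+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2f),
\end{equation}
where $\nabla$ acts on $x$. We approximate it by a family $\{J^\theta:\theta\in\Theta\}$. The data are the states $X_{t_i}$ and rewards $r(t_i,X_{t_i})$ of $K$ independent episodes, where $t_i=i\Delta$ and $\Delta=T/n\le1$. To simplify the indexing, $n$ is a multiple of $6$. The coefficients and the jump mechanism are unknown.

\begin{assumption}\label{ass1}
\begin{itemize}
\item[(i)] $b$ and $\sigma$ are Borel, $|b(t,x)|+|\sigma(t,x)|\le A(1+|x|)$ for some $A\ge1$, and $\sum_{t\le T}|z_t|<\infty$ almost surely.
\item[(ii)] $\Theta\subset\R^l$ is a compact rectangle with nonempty interior, and $J^\theta(t,x)$ is smooth in $(\theta,t,x)$.
\end{itemize}
\end{assumption}

On compact parameter rectangles, Assumption \ref{ass1} is weaker than the conditions of \citet{jiang}. Rates of convergence require moments. Let $\Lambda(R)$ be the largest absolute value of $J^\theta(t,x)$ and its partial derivatives of order at most four on $\Theta\times[0,T]\times\{|x|\le R\}$. For a fixed $\beta\in[0,1)$, put
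\[
S=1+\sup_{t\le T}|X_t|,\qquad S^C=1+\sup_{t\le T}|X^C_t|,\qquad V_t=\sum_{s\le t,\ z_s\ne0}(|z_s|\wedge1)^\beta .
\]

\begin{assumption}\label{ass2}
For every $p\ge1$, $\|S\|_p+\|V_T\|_p+\|\Lambda(S^C)\|_p\le A_p<\infty$.
\end{assumption}

Here $\|\cdot\|_p$ is the norm of $L^p(P)$. When $\beta=0$, $V$ counts the jumps. The bound on $\Lambda(S^C)$ allows families of polynomial growth, and also of exponential growth when $X_0$, $b$ and $\sigma$ are bounded.

Call a function $g$ \emph{regular} if $|g(0,0)|\le A$ and
\[
|g(t,x)-g(s,y)|\le A(1+|x|+|y|)^A(|t-s|+|x-y|).
\]
The SMTD algorithm uses a vector-valued test function $\xi(t,x)$ chosen by the learner, and its analysis needs one more assumption.

\begin{assumption}\label{ass3}
\begin{itemize}
\item[(i)] $E[V_t-V_s\mid\F_s]\le A(t-s)$ for all $s\le t$.
\item[(ii)] $b,\sigma,\nabla\sigma,r$ and $\xi$ are regular, and $\Lambda(R)\le A(1+R)^A$.
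\end{itemize}
\end{assumption}

Assumption \ref{ass3}(i) bounds the rate of the compensator of $V$. It is the condition on the jumps that defines the classes of \citet{jr}. We do not require $\sigma$ to be nondegenerate. Throughout, $C$ denotes a constant that depends only on $T$, $\beta$, $A$, $(A_p)$, the dimensions, and the identification constant $\kappa$ introduced below.

\section{Theoretical Analysis of Algorithms}\label{sec-3}

\subsection{Bias Analysis of MSBVE}

The oracle parameter $\thor$ of \citet{jiang} minimizes
\[
Q(\theta):=E\,q(\theta),\qquad q(\theta):=\int_0^T\big|\sigma(t,X_t)^\top\nabla J^\theta(t,X_t^C)\big|^2dt.
\]
Their Theorem 2 states that a limit of MSBVE minimizers, as $\Delta\to0$, minimizes the same expression with $\nabla J^\theta(t,X_t)$ in place of $\nabla J^\theta(t,X_t^C)$. A jump displaces the whole subsequent path, so refining the grid does not bring the two objectives together. This is the gradient bias.

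There is also a gap between the oracle and the truth. As \citet{jia} observed for continuous paths, the minimizer of $Q$ need not solve \eqref{pde}, even if the family contains $J$. We treat the two targets in turn.

\subsection{Estimation of the Oracle Parameter}

To correct the gradient, we rebuild the path before evaluating $J^\theta$. Write $\Delta_iX=X_{t_{i+1}}-X_{t_i}$. For a level $u>0$, let
\[
\widehat X_0=X_0,\qquad \widehat X_{i+1}=\widehat X_i+\Delta_iX\cdot1\{|\Delta_iX|\le u(1+|X_{t_i}|)\},
\]
and define
\[
\hat q(\theta):=\sum_{i=0}^{n-1}\big[J^\theta(t_{i+1},\widehat X_{i+1})-J^\theta(t_i,\widehat X_i)\big]^2,\qquad \mathrm{MSFTDE}_\Delta(\theta):=E[\hat q(\theta)\wedge n].
\]
The cap at $n$ limits the influence of the rare episodes in which the filter fails. Let $\hat\theta_{\mathrm{MSFTDE}}$ be a measurable minimizer of the average of $\hat q(\theta)\wedge n$ over the $K$ episodes.

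\begin{theorem}\label{thm1}
Suppose Assumption \ref{ass1} holds and $100A\sqrt{d\Delta\log n}\le u\le n^{-1/4}$.
\begin{itemize}
\item[(a)] As $\Delta\to0$, $\sup_{\theta\in\Theta}|\hat q(\theta)\wedge n-q(\theta)|\to0$ in probability.
\item[(b)] If Assumption \ref{ass2} also holds, then $\sup_{\theta\in\Theta}|\mathrm{MSFTDE}_\Delta(\theta)-Q(\theta)|\le Cu^{1-\beta}$. Consequently, every limit point as $\Delta\to0$ of minimizers of $\mathrm{MSFTDE}_\Delta$ minimizes $Q$.
\item[(c)] If, in addition, for some $\kappa>0$,
\begin{equation}\label{growth}
Q(\theta)-Q(\thor)\ge\kappa|\theta-\thor|^2\quad\text{for all }\theta\in\Theta,
\end{equation}
then $E|\hat\theta_{\mathrm{MSFTDE}}-\thor|\le C(K^{-1/2}+u^{1-\beta})$. For the smallest permitted $u$,
\[
E|\hat\theta_{\mathrm{MSFTDE}}-\thor|\le C\big\{K^{-1/2}+(\Delta\log n)^{(1-\beta)/2}\big\}.
\]
\end{itemize}
\end{theorem}

Part (b) has the form of the main theorem of \citet{jiang}, with the oracle objective in place of the biased one. Part (a) shows that the bias disappears episode by episode without any moment condition. We have not tried to optimize the constant $100$.

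\subsection{Estimation of the True Value Function}

If $J=J^{\theta_0}$, then by \eqref{pde} the parameter $\theta_0$ is a zero of
\[
G(\theta):=E\int_0^T\xi(t,X_t)\,(\mathcal LJ^\theta+r)(t,X_t)\,dt.
\]
For continuous paths, this is the orthogonality condition of \citet{jia}. The integrand vanishes at every state when $\theta=\theta_0$, so displacing the path causes no bias. What is needed is an estimate of $\mathcal LJ^\theta+r$ that ignores the jumps. A threshold of order $\sqrt{\Delta\log n}$ lets through jumps of that order, and we therefore use a median instead.

For $y\in\R^3$, define the soft median
\[
\Psi(y):=y_1+y_2+y_3-\log\sum_{j=1}^3e^{y_j}+\log\sum_{j=1}^3e^{-y_j}.
\]
With the TD errors $\delta^\theta_i=J^\theta(t_{i+1},X_{t_{i+1}})-J^\theta(t_i,X_{t_i})+r(t_i,X_{t_i})\Delta$, let
\[
g_\Delta(\theta):=3\sqrt\Delta\sum_{k=0}^{n/3-1}\xi(t_{3k},X_{t_{3k}})\,\Psi\!\left(\frac{\delta^\theta_{3k}}{\sqrt\Delta},\frac{\delta^\theta_{3k+1}}{\sqrt\Delta},\frac{\delta^\theta_{3k+2}}{\sqrt\Delta}\right).
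\]
Let $\widehat G$ be the average of $g_\Delta$ over the $K$ episodes, and let $\hat\theta_{\mathrm{SMTD}}$ be a measurable minimizer of $|\widehat G|$.

A jump in one of three TD errors moves their median by an amount of order $\sqrt\Delta$ at most. It is less obvious that the median has the right mean. The signal in $\delta_i^\theta$ has order $\Delta$. When $\sigma^\top\nabla J^\theta$ depends on the state, the skewness of the TD errors shifts the expected median by the same order, and so does the dependence between neighboring errors. Terms of this kind are known to bias statistics built from functions that are not even \citep{kp}. Lemma \ref{cancel} shows that here the two shifts cancel exactly.

\begin{theorem}\label{thm2}
Suppose Assumptions \ref{ass1}--\ref{ass3} hold. Then
\begin{equation}\label{Gbound}
E\sup_{\theta\in\Theta}|\widehat G(\theta)-G(\theta)|\le C\big\{K^{-1/2}+\Delta^{(1-\beta)/2}\big\}.
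\end{equation}
If, in addition, for some $\theta_0\in\Theta$ and $\kappa>0$,
\begin{equation}\label{ident}
J=J^{\theta_0}\quad\text{and}\quad|G(\theta)|\ge\kappa|\theta-\theta_0|\quad\text{for all }\theta\in\Theta,
\end{equation}
then
\[
E|\hat\theta_{\mathrm{SMTD}}-\theta_0|\le C\big\{K^{-1/2}+\Delta^{(1-\beta)/2}\big\}.
\]
\end{theorem}

By smoothness in $\theta$, the fitted value function converges to $J$ at the same rate, uniformly on compact sets. The algorithm uses neither $\beta$ nor $A$, so it adapts to the activity of the jumps.

\subsection{Minimax Lower Bounds}

For the lower bounds it is enough to exhibit one family. We take $d=m=l=T=1$, $X_0=0$, $r=0$, $h(x)=x^2/2$, $\xi(t,x)=x$, and
\begin{equation}\label{test}
J^\theta(t,x)=\tfrac12\{x+\theta(1-t)\}^2+\tfrac12(1-t),\qquad\Theta=[-1,1].
\end{equation}
Consider the models \eqref{model} that satisfy Assumptions \ref{ass1}--\ref{ass3} with fixed, sufficiently large constants $A$ and $(A_p)$. Let $\mathcal P_1$ consist of those that satisfy \eqref{growth}, and $\mathcal P_2$ of those that satisfy \eqref{ident}, both with $\kappa=1/4$. The infima below are over all estimators.

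\begin{theorem}\label{thm3}
Let $\beta\in[0,1)$. There are $c>0$ and $n_0$ such that (a) and (b) hold for all $n\ge n_0$ and $K\ge1$.
\begin{itemize}
\item[(a)] $\displaystyle\inf_{\tilde\theta}\sup_{\mathcal P_1}E|\tilde\theta-\thor|\ge c\big\{K^{-1/2}+(\Delta\log n)^{(1-\beta)/2}\big\}$.
\item[(b)] $\displaystyle\inf_{\tilde\theta}\sup_{\mathcal P_2}E|\tilde\theta-\theta_0|\ge c\big\{K^{-1/2}+\Delta^{(1-\beta)/2}\big\}$.
\item[(c)] Restrict both classes to $dX_t=b\,dt+dW_t+L\,dN_t$, where $b$ and $L$ are constant and $N$ is a vector of Poisson processes independent of $W$. For any $\varepsilon,\nu>0$, both minimax risks are at least $c\{K^{-1/2}+\Delta^{(1-\beta)/2+\varepsilon}\}$ when $n\ge n_0$ and $K\le n^\nu$, where $c$ and $n_0$ now also depend on $\varepsilon$ and $\nu$.
\end{itemize}
\end{theorem}

Parts (a) and (b) match Theorems \ref{thm1} and \ref{thm2} up to constants. Thus, when episodes are plentiful, the oracle is strictly harder to estimate than the true value function. The reason is that the oracle depends on the joint law of $X$ and $X^C$, and hence on which increments were caused by jumps. The proofs of (a) and (b) use jumps that depend on the past. Part (c) shows that the power of $\Delta$ is already optimal within the model of \citet{jiang}.

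\section{Examples}\label{sec-4}

The comparisons in this section are calculations of limits and involve no simulation.

\subsection{Linear, Quadratic, and Exponential Value Functions}

\citet{jiang} study $dX_t=dW_t+X_{t-}dN_t$ on $[0,1]$, with $X_0=0.1$ and one jump at an independent uniform time. Take $\Theta=[-2,2]$ and $\beta=0$. Here $V_1\le1$, $S\le1.2+2\sup_t|W_t|$, and $X^C=0.1+W$. Each family in Table \ref{tab} has $\Lambda(R)\le Ce^R$ and a strictly convex quadratic $Q$. All parts of Theorem \ref{thm1} therefore apply, and MSFTDE converges to the oracle in each case.

\begin{table}[h]
\centering
\caption{Limiting parameters. The MSTDE, MSBVE and oracle values are from \citet{jiang}. The last column follows from Theorem \ref{thm1}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$J^\theta(t,x)$&MSTDE&MSBVE&Oracle&MSFTDE\\
\midrule
$\theta(1-t)x+x$&$-1.599$&$-1.500$&$-1.500$&$-1.500$\\
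$\theta(1-t)x^2+x$&$-0.190$&$-0.240$&$-0.288$&$-0.288$\\
$\theta(1-t)e^x+x$&$-0.195$&$-0.260$&$-0.901$&$-0.901$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Correctly Specified Value Function}

In the setting of \eqref{test}, let $\sigma=1$ and let $b\in[-1,1]$ be constant. Then $\mathcal LJ^\theta=(b-\theta)\{x+\theta(1-t)\}$ and $Q(\theta)=(\theta^2+b\theta)/3+Q(0)$. Whatever the jumps are,
\begin{equation}\label{const}
\theta_0=b,\qquad\thor=-\frac b2,\qquad G(\theta)=(b-\theta)\int_0^1\{EX_t^2+\theta(1-t)EX_t\}dt.
\end{equation}
Suppose that jumps of size $L$ arrive at Poisson rate $\lambda$, independently of $W$, and that $\mu=b+\lambda L\in[-2,2]$. The integral in \eqref{const} equals $(1+\lambda L^2)/2+\mu^2/3+\theta\mu/6\ge23/48$, so \eqref{ident} holds. The limit of MSBVE is $-\mu/2$, that of MSFTDE is $-b/2$, and that of SMTD is the true parameter $b$.

\section{Conclusion}\label{sec-5}

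We have removed the gradient bias of MSBVE and found the minimax rates for the oracle parameter and for the value function of the latent diffusion. A threshold filter is optimal for the first target. A soft median of three TD errors is optimal for the second, which can be estimated more accurately by a logarithmic factor.

Several questions remain. When the jumps are driven by processes independent of the Brownian motion, our bounds determine the power of $\Delta$ but not the logarithmic factor. Jumps of infinite variation require a convention, such as symmetry, before the latent drift is defined. The finite-sample behavior of the two algorithms has yet to be studied.

\appendix
\section{Proofs}\label{app}

We begin with notation and five lemmas, and then prove Theorems \ref{thm1}--\ref{thm3}.

A random variable is \emph{tame} if, for each $p$, its $L^p$ norm is at most a constant $C_p$ depending only on $p$ and the quantities on which $C$ may depend. The letter $H$ denotes a nonnegative tame variable that may change from line to line but does not depend on a summation index. Sums and products of a fixed number of tame variables are tame. If $Y_1,\dots,Y_n$ are tame, so is $\Delta\sum_i|Y_i|$, and hence so is $\sqrt\Delta\max_i|Y_i|\le(\Delta\sum_iY_i^2)^{1/2}$.

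Let $I_i=(t_i,t_{i+1}]$. For an interval $I$, let $V(I)$ be the increment of $V$ over $I$, and let $v(I)=\sum_{t\in I}(|z_t|\wedge1)$. For $u,\alpha\in(0,1]$ with $\alpha\ge\beta$,
\begin{equation}\label{sub}
v(I)\wedge u\le u^{1-\beta}V(I),\qquad v(I)^\alpha\le V(I),\qquad\sum_{t\in I}|z_t|\le2Sv(I).
\end{equation}
The first two bounds follow from subadditivity, and the third from $|z_t|\le2S$.

For the blocks used by SMTD, put $s_k=t_{3k}$, $B_k=(s_k,s_{k+1}]$, and $I_{kj}=I_{3k+j-1}$ for $j=1,2,3$. Let $\sqrt\Delta Z_{kj}$ be the increment of $W$ over $I_{kj}$, and let $w_k=1+\max_j|Z_{kj}|$.

The first lemma collects standard inequalities; see \citet[Chapter IV]{ry} and \citet[Theorems 2.10 and 2.12]{hh}.

\begin{lemma}\label{ineq}
Let $M$ be a continuous local martingale with $M_0=0$, and let $(d_i)$ be martingale differences for a filtration $(\mathcal G_i)$.
\begin{itemize}
\item[(a)] (Burkholder--Davis--Gundy) For $p\ge1$, $\|\sup_{t\le T}|M_t|\|_p\le C_p\|\langle M\rangle_T^{1/2}\|_p$.
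\item[(b)] For $x,y>0$, $P(\sup_{t\le T}|M_t|\ge x,\ \langle M\rangle_T\le y)\le2e^{-x^2/(2y)}$.
\item[(c)] (Burkholder) For $p\ge2$, $\|\sum d_i\|_p$ and $\|(\sum d_i^2)^{1/2}\|_p$ are within a factor $C_p$ of each other. In particular, $\|\sum d_i\|_p\le C_p(\sum\|d_i\|_p^2)^{1/2}$.
\item[(d)] (Rosenthal) For $p\ge2$, $E|\sum d_i|^p\le C_p\{E(\sum E[d_i^2\mid\mathcal G_{i-1}])^{p/2}+\sum E|d_i|^p\}$.
\end{itemize}
\end{lemma}

Under Assumptions \ref{ass1} and \ref{ass2}, part (a) shows that $S^C$ is tame, and that so is $\Delta^{-1/2}$ times the oscillation of $X^C$ on any $I_i$ or $B_k$.

\begin{lemma}\label{sob}
Let $\phi$ be a random $C^1$ function on $\Theta$ such that $\phi(\theta)$ and $\partial_\theta\phi(\theta)$ are tame, uniformly in $\theta$. Then $\sup_\Theta|\phi|$ is tame, and the average $\bar\phi$ of $K$ independent copies satisfies $E\sup_\Theta|\bar\phi-E\phi|\le CK^{-1/2}$.
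\end{lemma}

\begin{proof}
For $p>l\vee2$, the Sobolev inequality gives $\sup_\Theta|f|^p\le C_p\int_\Theta(|f|^p+|\partial_\theta f|^p)d\theta$. Apply it to $\phi$ and to $\bar\phi-E\phi$, and take expectations. In the second case, Lemma \ref{ineq}(c) bounds the expected integrand by $C_pK^{-p/2}$.
\end{proof}

The next two lemmas describe the soft median. For $y\in\R^3$, let $y^{(2)}$ be the second largest of $|y_1|,|y_2|,|y_3|$, and write $\mathbf 1=(1,1,1)$.

\begin{lemma}\label{soft}
The function $\Psi$ is symmetric and odd, and $\Psi(y+s\mathbf1)=\Psi(y)+s$ for $s\in\R$. It is $1$-Lipschitz for $|\cdot|_\infty$ and has bounded second derivatives. Moreover,
\begin{equation}\label{robust}
|\Psi(x+y)-\Psi(x)|\le\min\{|y|_\infty,\ 2|x|_\infty+3\}+y^{(2)}.
\end{equation}
\end{lemma}

\begin{proof}
The first three properties follow from the definition. We have $\partial_j\Psi=1-p_j-p_j'$, where $p_j=e^{y_j}/\sum_ie^{y_i}$ and $p_j'=e^{-y_j}/\sum_ie^{-y_i}$ have bounded derivatives. For $i\ne j$, $p_j\le e^{y_j}/(e^{y_i}+e^{y_j})$ and $p_j'\le e^{y_i}/(e^{y_i}+e^{y_j})$. The $\partial_j\Psi$ are thus nonnegative with sum one, which gives the Lipschitz bound.

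For \eqref{robust}, set to zero the two coordinates of $y$ that are smallest in absolute value, at a cost of at most $y^{(2)}$. The median of $x+y$ then lies between $\min_jx_j$ and $\max_jx_j$. The claim follows from the Lipschitz bound and $|\Psi-\mathrm{median}|\le\log3$.
\end{proof}

\begin{lemma}\label{cancel}
Let $B$ be a standard $m$-dimensional Brownian motion, $\zeta\in\R^m$, and $\gamma\in\R^{m\times m}$. For $j=1,2,3$, put $Z_j=B_j-B_{j-1}$, $a_j=\zeta\cdot Z_j$, and $\iota_j=\int_{j-1}^j(\gamma B_t)\cdot dB_t$. Then
\[
E\Psi(a)=0\qquad\text{and}\qquad E[\nabla\Psi(a)\cdot\iota]=0.
\]
\end{lemma}

\begin{proof}
The first identity holds because $\Psi$ is odd. For the second, rotate $B$ so that $a$ depends only on the coordinate $B^1$. If $(i,i')\ne(1,1)$, then $\int_{j-1}^jB^idB^{i'}$ has conditional mean zero given $B^1$. Indeed, for $i=i'$ it is centered and independent of $B^1$, and for $i\neq i'$ it changes sign under the reflection of a coordinate other than the first. We may therefore take $m=1$ and $\gamma=1$, so that
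\[
\iota_j=\tfrac12(Z_j^2-1)+Z_j\sum_{i<j}Z_i.
\]
Write $\psi_j=\partial_j\Psi(\zeta Z)$ and $\Sigma=Z_1+Z_2+Z_3$. By symmetry, $E[\psi_jZ_jZ_i]$ is the same for all ordered pairs $i\ne j$, and half of these pairs have $i<j$. Hence
\[
E[\nabla\Psi(a)\cdot\iota]=\frac12\sum_{j=1}^3E[\psi_j(Z_j\Sigma-1)].
\]
By Lemma \ref{soft}, $\psi_j$ is constant along the direction $\mathbf1$. Gaussian integration by parts in this direction gives $E[\psi_jZ_j\Sigma]=E\psi_j$, so every term is zero.
\end{proof}

The last lemma shows that the jumps cannot concentrate on blocks with large Brownian increments.

\begin{lemma}\label{weight}
Under Assumption \ref{ass3}(i) alone, $\sum_kw_kV(B_k)$ is tame.
\end{lemma}

\begin{proof}
Let $Z$ be plus or minus a coordinate of some $Z_{kj}$. For $t\in[s_k,s_{k+1}]$, put
\[
M_t=E[e^{Z-1/2}\mid\F_t],\qquad F_t=\exp\{V_t-V_{s_k}-2A(t-s_k)\}.
\]
The jumps of $V$ lie in $[0,1]$, where $e^x-1\le2x$. Thus $dF_t\le2F_{t-}d(V_t-At)$, and $V_t-At$ is a supermartingale. Since $M$ is a positive continuous martingale and $F$ has finite variation, $d(FM)=F_-dM+MdF$. So $FM$ is a nonnegative local supermartingale starting from one, and
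\[
E\big[(e^{V(B_k)}-1)e^{Z-1/2}\mid\F_{s_k}\big]\le e^{6A\Delta}-1\le C\Delta.
\]
For an integer $p\ge1$, we have $x^p\le p!(e^x-1)$ for $x\geq0$, and $w_k^p\le C_p\sum_Ze^Z$, where the sum is over the $6m$ choices of $Z$. Therefore $U_k=w_kV(B_k)$ satisfies $E[U_k^p\mid\F_{s_k}]\le C_p\Delta$. The sum of the conditional means is bounded, and Lemma \ref{ineq}(d) applied to $U_k-E[U_k\mid\F_{s_k}]$ finishes the proof.
\end{proof}

We can now prove the upper bound for the oracle parameter.

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $c_i=X^C_{t_{i+1}}-X^C_{t_i}$, $e_i=\widehat X_{i+1}-\widehat X_i-c_i$, and $D=\sum_i|e_i|$. Then $\max_i|\widehat X_i-X^C_{t_i}|\le D$. For a function on $\Theta$, write $\|\phi\|_\Theta=\sup_\Theta(|\phi|+|\partial_\theta\phi|)$.

\emph{Step 1: the error of the filter.} Let $S_i=1+\sup_{t_i\le t\le t_{i+1}}|X_t|$, and let $\Omega_0$ be the event that
\[
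\sup_{t\in I_i}|X_t^C-X^C_{t_i}|\le uS_i/8\quad\text{for all }i.
\]
The drift contributes at most $A\Delta S_i\le uS_i/16$. For an integer $R\geq1$, Lemma \ref{ineq}(b) applied to each coordinate gives
\[
P\Big(\sup_{t\in I_i}\Big|\int_{t_i}^t\sigma\,dW\Big|>\frac{uR}{32},\ S_i\le R\Big)\le2d\exp\Big(-\frac{u^2}{2048\,dA^2\Delta}\Big)\le2dn^{-4}.
\]
Take the union over $i<n$ and $R\le n$, and use $R=\lceil S_i\rceil\le2S_i$. This yields
\begin{equation}\label{good}
P(\Omega_0^c)\le2dn^{-2}+P(S>n).
\end{equation}

On $\Omega_0$ we always have $|e_i|\le uS+|c_i|\le2uS$. Suppose also that $v(I_i)<1$. Then $\sum_{t\in I_i}|z_t|=v(I_i)$ and $S_i\le2+|X_{t_i}|+S_i/8$. It follows that $S_i\le4(1+|X_{t_i}|)$, so $|c_i|$ is at most half of the threshold $u(1+|X_{t_i}|)$. If the increment is kept, $e_i$ is the sum of the jumps in $I_i$. If it is discarded, $e_i=-c_i$ and $v(I_i)\ge|\Delta_iX|-|c_i|\ge|c_i|$. In both cases $|e_i|\le v(I_i)$. Consequently,
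\begin{equation}\label{D}
D\le2S\sum_i\{v(I_i)\wedge u\}\le2S\sum_{t\le T}(|z_t|\wedge u)\le2SV_Tu^{1-\beta}\quad\text{on }\Omega_0.
\end{equation}

\emph{Step 2: the error of the objective.} Under Assumption \ref{ass2}, we claim that
\begin{equation}\label{obj}
\|\hat q-q\|_\Theta\le H(D+\sqrt\Delta)\quad\text{on }\{D\le1\}.
\end{equation}
On this event, $\widehat X_i$, $\widehat X_i+c_i$ and $X^C_{t_i}$ lie in the ball of radius $S^C$. Let $f$ be $J^\theta$ or one of its first derivatives in $\theta$. The mean value theorem gives
\begin{gather*}
f(t_{i+1},\widehat X_{i+1})-f(t_i,\widehat X_i)=\nabla f(t_i,X^C_{t_i})\cdot c_i+\epsilon_i,\\
|\epsilon_i|\le C\Lambda(S^C)\{\Delta+|e_i|+|c_i|(D+|c_i|)\}.
\end{gather*}
Since $\sum|c_i|^2$ and $\Delta^{-1}\sum|c_i|^4$ are tame, $(\sum\epsilon_i^2)^{1/2}\le H(D+\sqrt\Delta)$ uniformly in $\theta$. Put $F^\theta_t=(\nabla J^\theta)(\nabla J^\theta)^\top(t,X_t^C)$. By the Cauchy--Schwarz inequality, $\hat q$ differs from $\sum_ic_i^\top F^\theta_{t_i}c_i$ by at most $H(D+\sqrt\Delta)$ in $\|\cdot\|_\Theta$.

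In this sum, replace $c_i$ by $\tilde c_i=\int_{I_i}\sigma\,dW$. As $|c_i-\tilde c_i|\le AS\Delta$, the change is at most $H\sqrt\Delta$ in $\|\cdot\|_\Theta$. In $q(\theta)=\int_0^T\operatorname{tr}(F_t^\theta\sigma\sigma^\top)dt$, replace $F^\theta_t$ by $F^\theta_{t_i}$ on $I_i$. The change is at most $H\Delta\sum_i(\Delta+\sup_{I_i}|X^C_t-X^C_{t_i}|)\le H\sqrt\Delta$. The remaining difference is
\[
M(\theta)=\sum_i\operatorname{tr}\Big\{F^\theta_{t_i}\Big(\tilde c_i\tilde c_i^\top-\int_{I_i}\sigma\sigma^\top dt\Big)\Big\}.
\]
This function and its first two derivatives are sums of martingale differences with $L^p$ norms at most $C_p\Delta$. By Lemmas \ref{ineq}(c) and \ref{sob}, $\Delta^{-1/2}\|M\|_\Theta$ is tame. This proves \eqref{obj}.

\emph{Step 3: part (a).} Step 2 applies to any sequence $(e_i)$, and it uses only that $\Lambda(S^C)$ and the supremum of the coefficients of $X^C$ are tame. These conditions hold, with constants depending on $R$, if $X^C$ is stopped at $\tau_R=\inf\{t:|X_t|+|X^C_t|>R\}$ and set to zero when $\tau_R=0$. So under Assumption \ref{ass1}, \eqref{obj} holds on $\{D\le1,\tau_R>T\}$, and $P(\tau_R>T)\to1$ as $R\to\infty$. By \eqref{good}, the second bound in \eqref{D}, and dominated convergence, $D\to0$ in probability. Hence $\|\hat q-q\|_\Theta\to0$ in probability. Since $\sup_\Theta q<\infty$, the cap is inactive with probability tending to one.

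\emph{Step 4: parts (b) and (c).} Let $\mathcal E=\Omega_0\cap\{D\le1\}\cap\{\sup_\Theta\hat q\le n\}$. The variable $\sup_\Theta q$ is tame and $u\le n^{-1/4}$. Thus \eqref{good}--\eqref{obj} and Markov's inequality with a high moment give $P(\mathcal E^c)\le Cn^{-2}$. Write
\[
\hat q\wedge n=q+\phi+\psi,\qquad\phi=(\hat q-q)1_{\mathcal E},\qquad\psi=(\hat q\wedge n-q)1_{\mathcal E^c}.
\]
Since $\sqrt\Delta\le u^{1-\beta}$, we have $E\|\phi\|_\Theta\le Cu^{1-\beta}$. Also
\[
E\sup_\Theta|\psi|\le nP(\mathcal E^c)+\|\sup_\Theta q\|_2P(\mathcal E^c)^{1/2}\le C\Delta.
\]
This proves the bound in (b). The statement about limit points follows because $Q$ is continuous.

Let bars denote averages over the episodes, and put $\Gamma=\|\bar q-Q\|_\Theta+\|\bar\phi\|_\Theta$. Lemma \ref{sob}, applied to $q$ and $\partial_\theta q$, gives $E\Gamma\le C(K^{-1/2}+u^{1-\beta})$. For $x=|\hat\theta_{\mathrm{MSFTDE}}-\thor|$, the minimizing property and \eqref{growth} imply $\kappa x^2\le\Gamma x+2\sup_\Theta|\bar\psi|$. Hence $x\le\Gamma/\kappa+(2\sup_\Theta|\bar\psi|/\kappa)^{1/2}$, and (c) follows on taking expectations.
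\end{proof}

Next we turn to the SMTD algorithm.

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix $\theta$; all constants below are uniform in $\theta$. Put
\[
f=J^\theta,\qquad\mu=\mathcal Lf+r,\qquad\zeta=\sigma^\top\nabla f,\qquad\gamma=(\nabla\zeta)\sigma,
\]
where $\nabla\zeta$ is the Jacobian. These functions and $\nabla\zeta$ are regular with a larger constant. A subscript $k$ on one of them, or on $\xi$ or $\sigma$, means evaluation at $(s_k,X_{s_k})$. Let
\[
v_{kj}=v(I_{kj}),\qquad v_k=v(B_k),\qquad o_k=\sqrt\Delta+\sup_{t\in B_k}|X^C_t-X^C_{s_k}|.
\]
The variables $o_k/\sqrt\Delta$ and $\sum_kv_k\le V_T$ are tame. By \eqref{sub}, every regular $g$ satisfies
\begin{equation}\label{osc}
\sup_{t\in B_k}|g(t,X_t)-g(s_k,X_{s_k})|\le H(o_k+v_k).
\end{equation}

\emph{Step 1: expansion of the TD errors.} Let $\delta_{kj}$ be the TD error on $I_{kj}$, and define
\begin{gather*}
a_{kj}=\zeta_k\cdot Z_{kj},\qquad\iota_{kj}=\frac1\Delta\int_{I_{kj}}\gamma_k(W_t-W_{s_k})\cdot dW_t,\\
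y_{kj}=\sum_{t\in I_{kj}}\{f(t,X_t)-f(t,X_{t-})\}.
\end{gather*}
We write $\delta_k,a_k,\iota_k,y_k$ for the corresponding vectors in $\R^3$. By \eqref{sub}, $|y_{kj}|\le Hv_{kj}$. We claim that
\begin{equation}\label{exp}
\delta_k=\sqrt\Delta\,a_k+\Delta(\mu_k\mathbf1+\iota_k)+y_k+R_k,\qquad E\sum_k|\xi_k||R_k|\le C\sqrt\Delta.
\end{equation}
By It\^o's formula, $R_{kj}$ is the sum of two terms. The first comes from freezing $\mathcal Lf$ and $r$ at time $s_k$. By \eqref{osc} it is at most $H\Delta(o_k+v_k)$, which sums to at most $H\sqrt\Delta$. The second is $\int_{I_{kj}}\rho_{t-}\cdot dW_t$, where
\[
\rho_t=\zeta(t,X_t)-\zeta_k-\gamma_k(W_t-W_{s_k}),\qquad t\in B_k.
\]
Replacing $\zeta(t,X_t)$ by $\zeta(s_k,X_{s_k}+X^C_t-X^C_{s_k})$ costs at most $H(\Delta+v_k)$. A first-order Taylor expansion at $X_{s_k}$ then gives
\[
\sup_{B_k}|\rho_t|\le H(o_k^2+v_k+\epsilon_k),\qquad\epsilon_k:=\sup_{t\in B_k}\Big|\int_{s_k}^t\{\sigma(s,X_{s-})-\sigma_k\}dW_s\Big|.
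\]
By Lemma \ref{ineq}(a) and \eqref{osc}, $E\sum_k\epsilon_k^2\le C\Delta E[H\sum_k(o_k^2+v_k^2)]\le C\Delta$. Thus $E(\sum_k\epsilon_k)^2\le nE\sum_k\epsilon_k^2\le C$. Since $\xi_k$ is $\F_{s_k}$-measurable, Lemma \ref{ineq}(a) with $p=1$ yields
\[
E\sum_{k,j}|\xi_k|\Big|\int_{I_{kj}}\rho_{t-}\cdot dW_t\Big|\le C\sqrt\Delta\,E\Big[H\sum_k(o_k^2+v_k+\epsilon_k)\Big]\le C\sqrt\Delta.
\]
This proves \eqref{exp}.

\emph{Step 2: removal of the jumps.} Let $x_k=a_k+\sqrt\Delta\,\iota_k$. Each $\iota_k$ is tame, hence so is $\sqrt\Delta\max_k|\iota_k|$, and $2|x_k|_\infty+3\le Hw_k$. Let $v_k^{(2)}$ be the second largest of $v_{k1},v_{k2},v_{k3}$. By Lemma \ref{soft} and \eqref{exp},
\begin{equation}\label{remove}
\big|\sqrt\Delta\,\Psi(\delta_k/\sqrt\Delta)-\Delta\mu_k-\sqrt\Delta\,\Psi(x_k)\big|\le|R_k|+Hw_k(v_k\wedge\sqrt\Delta)+Hv_k^{(2)}.
\end{equation}
By \eqref{sub} and Lemma \ref{weight}, $\sum_kw_k(v_k\wedge\sqrt\Delta)\le H\Delta^{(1-\beta)/2}$.

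For the last term, put $U=\sum_kv_k^{(2)}\le V_T$ and $\alpha=\beta\vee\frac12$. Jensen's inequality, \eqref{sub} and Assumption \ref{ass3}(i) give $E[v(I_i)^{1/2}\mid\F_{t_i}]\le(A\Delta)^{1/(2\alpha)}$. Since $v_k^{(2)}\le\sum_{j<j'}(v_{kj}v_{kj'})^{1/2}$, successive conditioning gives $EU\le C\Delta^{1/\alpha-1}\le C\Delta^{1-\beta}$. Therefore
\[
E[HU]\le(E[H^2V_T])^{1/2}(EU)^{1/2}\le C\Delta^{(1-\beta)/2}.
\]
So the right side of \eqref{remove}, multiplied by $|\xi_k|$ and summed over $k$, has expectation at most $C\Delta^{(1-\beta)/2}$.

\emph{Step 3: the bias.} Since $\Psi$ has bounded second derivatives,
\[
\big|\Psi(x_k)-\Psi(a_k)-\sqrt\Delta\,\nabla\Psi(a_k)\cdot\iota_k\big|\le C\Delta|\iota_k|^2.
\]
Given $\F_{s_k}$, the pair $(a_k,\iota_k)$ has the law in Lemma \ref{cancel} with parameters $\zeta_k$ and $\gamma_k$. Hence $|E[\xi_k\sqrt\Delta\,\Psi(x_k)]|\le C\Delta^{3/2}$. By \eqref{osc}, $3\Delta\sum_k\xi_k\mu_k$ differs from $\int_0^T(\xi\mu)(t,X_t)dt$ by at most $H\sqrt\Delta$. Together with Step 2, this gives
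\begin{equation}\label{bias}
\sup_{\theta\in\Theta}|Eg_\Delta(\theta)-G(\theta)|\le C\Delta^{(1-\beta)/2}.
\end{equation}

\emph{Step 4: the fluctuation.} Let $\varrho_k=\delta_k-\sqrt\Delta\,a_k$. We first show that $\sum_kw_k|\varrho_k|$ is tame. By It\^o's formula,
\[
|\varrho_{kj}|\le H\{\Delta+V(B_k)\}+|M_{kj}|,\qquad M_{kj}=\int_{I_{kj}}\{\zeta(t,X_{t-})-\zeta_k\}\cdot dW_t.
\]
The first term is handled by Lemma \ref{weight}. By \eqref{osc}, the stochastic integral $\sum_{k,j}M_{kj}$ has quadratic variation at most $H\Delta$. Lemma \ref{ineq}(a) and (c) then show that $\Delta^{-1}\sum_{k,j}M_{kj}^2$ is tame. Hence so is
\[
\sum_{k,j}w_k|M_{kj}|\le\Big(3\Delta\sum_kw_k^2\Big)^{1/2}\Big(\Delta^{-1}\sum_{k,j}M_{kj}^2\Big)^{1/2}.
\]
Let a dot denote the derivative in one coordinate of $\theta$. The same argument, with $\dot f$ in place of $f$ and zero reward, shows that $\sum_k|\dot\varrho_k|$ is tame. By Lemma \ref{soft} and $|\dot a_k|\le Hw_k$,
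\begin{align*}
\Big|g_\Delta-3\sqrt\Delta\sum_k\xi_k\Psi(a_k)\Big|&\le H\sum_k|\varrho_k|,\\
\Big|\dot g_\Delta-3\sqrt\Delta\sum_k\xi_k\nabla\Psi(a_k)\cdot\dot a_k\Big|&\le H\sum_k(w_k|\varrho_k|+|\dot\varrho_k|).
\end{align*}
Given $\F_{s_k}$, both $\Psi(a_k)$ and $\nabla\Psi(a_k)\cdot\dot a_k$ are odd functions of $(Z_{k1},Z_{k2},Z_{k3})$. The sums on the left therefore consist of tame martingale differences. By Lemma \ref{ineq}(c), $g_\Delta(\theta)$ and $\dot g_\Delta(\theta)$ are tame. Lemma \ref{sob} gives $E\sup_\Theta|\widehat G-Eg_\Delta|\le CK^{-1/2}$, which with \eqref{bias} proves \eqref{Gbound}.

Finally, under \eqref{ident} we have $G(\theta_0)=0$ and $|\widehat G(\hat\theta_{\mathrm{SMTD}})|\le|\widehat G(\theta_0)|$. Hence
\[
\kappa|\hat\theta_{\mathrm{SMTD}}-\theta_0|\le|G(\hat\theta_{\mathrm{SMTD}})|\le2\sup_\Theta|\widehat G-G|.\qedhere
\]
\end{proof}

It remains to prove the lower bounds. Part (a) uses the undetectability of sparse Gaussian mixtures \citep[see][]{dj}. Part (b) adapts the equal-mixture argument for contamination models \citep[see][]{cgr}, with jumps tied to the grid as in \citet{liu}. Part (c) follows the plan of \citet{jr}, with moment matching in place of their Fourier construction.

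\begin{proof}[Proof of Theorem \ref{thm3}]
Suppose that two models have targets a distance $s$ apart and data laws within total variation distance $1/2$. Then every estimator has risk at least $s/4$ under one of them. It suffices to give one such pair for each term in the bounds. Throughout, $n$ is large.

All models below have uniformly bounded, regular coefficients. By Lemma \ref{weight}, they satisfy Assumptions \ref{ass1}--\ref{ass3} once Assumption \ref{ass3}(i) holds and $\sum_t|z_t|$ is tame. The latter is automatic when all jumps are at most one in size, because then $\sum_t|z_t|\le V_1$. If $\sigma=1$ and $b\in[-1,1]$ is constant, the targets are given by \eqref{const}, and \eqref{growth} holds. Condition \eqref{ident} also holds if
\begin{equation}\label{close}
\sup_{t\le1}\|X_t-W_t\|_2\le1/10,
\end{equation}
since the integral in \eqref{const} is then at least $(2^{-1/2}-0.1)^2-0.05>1/4$.

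\emph{The term $K^{-1/2}$.} Take $\sigma=1$, no jumps, and $b=0$ or $b=1/(10\sqrt K)$. The Kullback--Leibler divergence between the data laws is $1/200$. Pinsker's inequality and \eqref{const} give this term in all three parts.

\emph{Part (a).} Put
\[
L=\{\tfrac12(1-\beta)\Delta\log n\}^{1/2}\in[\sqrt\Delta,1],\qquad\lambda=L^{-\beta},\qquad\sigma(t,x)=1+(t-\tfrac12)_+\tanh x,
\]
and $b=0$. Let $\eta$ be a uniform random sign, and let $N$ and $N'$ be Poisson processes with rates $\lambda$ and $1$. Take $\eta,N,N',W$ independent, and define
\[
X_t=W_t+\eta LN_t\quad(t\le\tfrac12),\qquad dX_t=\sigma(t,X_{t-})dW_t+\eta'dN_t'\quad(t>\tfrac12).
\]
Let $\mathbf X$ denote the observations up to time $1/2$. In the first model, $\eta'=\eta$. In the second, $\eta'$ is drawn from the conditional law of $\eta$ given $\mathbf X$, using an independent uniform variable. The pair $(\mathbf X,\eta')$ has the same law in both models, and hence so do all the data. The jumps are at most one in size, and the compensator of $V$ has rate one.

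We first show that $\bar\eta=E[\eta\mid\mathbf X]$ tends to zero in $L^1$. The number $E|\bar\eta|$ is the total variation distance between the laws of $\mathbf X$ given $\eta=1$ and given $\eta=-1$. Cap each increment of $N$ at one. This changes $\mathbf X$ with probability at most $n(\lambda\Delta)^2\le n^{\beta-1}$. Given $\eta$, the standardized increments are then independent with law $(1-p)\mathcal N(0,1)+p\mathcal N(\eta L/\sqrt\Delta,1)$, where $p\le\lambda\Delta$. The chi-square divergence of their joint law from the standard Gaussian law is
\[
\{1+p^2(e^{L^2/\Delta}-1)\}^{n/2}-1\le\exp(n^{\beta-1}n^{(1-\beta)/2})-1\to0.
\]
Thus $E|\bar\eta|\to0$.

Next, $Q(\theta)=M_2\theta^2+2M_1\theta+Q(0)$, where
\[
M_2=E\int_0^1(1-t)^2\sigma^2(t,X_t)dt,\qquad M_1=E\int_{1/2}^1(1-t)X_t^C\sigma^2(t,X_t)dt.
\]
The number $M_2\in[7/24,3/4]$ is the same in both models. Since $EX_t^C=0$, $E|X^C_t|\le3/2$ and $|\sigma^2-1|\le5/4$, we have $|M_1|\le15/64<M_2$. So both models belong to $\mathcal P_1$, with $\thor=-M_1/M_2$. Write
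\[
E\Big[\int_{1/2}^1(1-t)\sigma^2(t,X_t)dt\ \Big|\ X_{1/2}=x,\ \eta'=\pm1\Big]=\phi_0(x)\pm\phi_1(x).
\]
These functions are bounded by one and do not depend on $n$. We claim that $\phi_1>0$. Drive the two equations from $x$ by the same $W$ and $N'$. Their difference solves $dY_t=\vartheta_tY_{t-}dW_t+2dN'_t$ with a bounded predictable $\vartheta$. It is zero until $N'$ jumps and strictly positive afterwards. The claim follows because $\sigma^2(t,\cdot)$ is strictly increasing for $t>1/2$.

For $t>1/2$,
\[
X^C_t=\Big(X_{1/2}+\int_{1/2}^t\sigma\,dW\Big)-\eta LN_{1/2}.
\]
The term in parentheses contributes equally to $M_1$ in the two models. The other term contributes $-LE[\eta N_{1/2}\{\phi_0(X_{1/2})+\eta'\phi_1(X_{1/2})\}]$. The two values of $M_1$ therefore differ by
\[
L\,E\big[N_{1/2}(1-\eta\bar\eta)\phi_1(X_{1/2})\big].
\]
As $EN_{1/2}^2\le\lambda^2$ and $|\bar\eta|\le1$, the part of this expectation containing $\bar\eta$ is at most $\lambda(E|\bar\eta|)^{1/2}=o(\lambda)$ in absolute value. Given $(\eta,N)$, the law of $X_{1/2}$ is within total variation distance $LN_{1/2}$ of that of $W_{1/2}$. Hence
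\[
E[N_{1/2}\phi_1(X_{1/2})]\ge\tfrac\lambda2E\phi_1(W_{1/2})-L\lambda^2.
\]
Since $L\lambda=L^{1-\beta}\to0$, the two oracle parameters differ by at least $cL^{1-\beta}$. This proves (a).

\emph{Part (b).} We construct models with $\sigma=1$ and $b=\pm\Delta^{(1-\beta)/2}$ whose data have the same law. Let $\rho=\Delta^{1-\beta/2}$. Let $\varphi_t$ be the $\mathcal N(0,t)$ density, and for $t\in[1/2,1]$ put
\[
p_t^\pm(y)=\varphi_t(y\mp\rho),\qquad\chi_t=\int(p_t^+-p_t^-)_+dy=P(|W_t|\le\rho)\in[c\rho,2\rho].
\]
There is an absolute constant $p_0>0$ with $p_t^\pm\ge p_0$ on $[-1,1]$. Put $\alpha=\rho/p_0$, which is at most $1/2$ for large $n$.

Define $Y^\pm$ on $[0,1]$ as a Brownian motion started at $\pm\rho$ with at most one jump, as follows. An independent time $\tau$ is uniform on $[1/2,1]$ with probability $\alpha$, and infinite otherwise. If $\tau=t$ and $Y^\pm_{t-}=y\in[-1,1]$, the process jumps with probability $\chi_t/\{2\alpha p^\pm_t(y)\}\le1$. Its new position is drawn from the density $(p_t^\mp-p_t^\pm)_+/\chi_t$. Given $\tau=t$, the density of $Y^\pm_t$ is then
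\[
g_t^\pm=p_t^\pm-\frac{\chi_t}{2\alpha}1_{[-1,1]}+\frac1\alpha(p_t^\mp-p_t^\pm)_+.
\]
It follows that
\[
(1-\alpha)p_t^\pm+\alpha g_t^\pm=\max(p_t^+,p_t^-)-\frac{\chi_t}21_{[-1,1]},
\]
which does not depend on the sign. Since $p_1^\pm=p_t^\pm*\varphi_{1-t}$, the density of $Y_1^\pm$ is
\[
2\int_{1/2}^1\{(1-\alpha)p_t^\pm+\alpha g_t^\pm\}*\varphi_{1-t}\,dt.
\]
So $Y_1^+$ and $Y_1^-$ have the same law. Using an independent copy of $Y^\pm$ on each grid interval, set
\[
X_{t_i+s\Delta}=X_{t_i}+\sqrt\Delta\,\{Y_s^\pm\mp\rho(1-s)\},\qquad0\le s\le1.
\]
In its natural filtration, augmented by the times $\tau$ as they occur, this process has the form \eqref{model} with $\sigma=1$ and $b=\pm\rho/\sqrt\Delta$. The observed increments are independent copies of $\sqrt\Delta Y_1^\pm$, so the two data laws coincide.

We check that both models lie in $\mathcal P_2$. Because $|p_t^+-p_t^-|(y)\le C\rho e^{-y^2/4}$, the new position has moments of every order, bounded uniformly in $t$ and $\rho$. The old position lies in $[-1,1]$. Given the past, a jump of $X$ thus has $p$th absolute moment at most $C_p\Delta^{p/2}$. The jump rate is at most $2\alpha/\{(1-\alpha)\Delta\}\le4\alpha/\Delta$. Hence the compensator of $V$ has rate at most $C\alpha\Delta^{\beta/2-1}\le C$. Moreover, $\sum_t|z_t|$ is a sum of $n$ independent variables whose $p$th moments add up to at most $C_p\Delta^{(p-\beta)/2}$. The constants in these bounds do not involve $A$ or $(A_p)$. By Lemma \ref{ineq}(d), $\sum_t|z_t|\to0$ in every $L^p$, which also gives \eqref{close}. Since $\theta_0=b$, part (b) follows.

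\emph{Part (c).} Let $L=\Delta^{1/2+\varepsilon}$, and fix an integer $M$ with $\varepsilon M>\nu+1/2$. The matrix $(j^k)_{1\le j,k\le M}$ is invertible, so there are real numbers $\omega_1,\dots,\omega_M$ with
\[
\omega_*:=\sum_jj\omega_j>0,\qquad\sum_jj^k\omega_j=0\quad(2\le k\le M),\qquad\sum_jj|\omega_j|=1.
\]
For $s\in[0,1]$, take $\sigma=1$, the drift $s\omega_*L^{1-\beta}$, and jumps of size $jL$ arriving at independent Poisson times with rates $L^{-\beta}\{(1-s)(\omega_j)_++s(-\omega_j)_+\}$. The jumps are at most one in size, and the compensator of $V$ has rate at most one. The sum of the jumps has mean at most $L^{1-\beta}$ and variance at most $ML^{2-\beta}$, so \eqref{close} holds. These models belong to both restricted classes.

Write $X_\Delta=W_\Delta+U_s$. For a Borel set $\mathcal B$, the function $F(x)=P(x+W_\Delta\in\mathcal B)$ satisfies $|F^{(M+1)}|\le C_M\Delta^{-(M+1)/2}$. Differentiating the drift and the Poisson probabilities in $s$ gives
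\[
\frac d{ds}EF(U_s)=\Delta L^{-\beta}E\Big[\omega_*LF'(U_s)-\sum_j\omega_j\{F(U_s+jL)-F(U_s)\}\Big].
\]
By Taylor's formula and the choice of the $\omega_j$, the bracket is at most $C_M(L/\sqrt\Delta)^{M+1}$ in absolute value. The data consist of $Kn$ independent increments. The total variation distance between the data laws for $s=0$ and $s=1$ is therefore at most
\[
C_MKL^{-\beta}\Delta^{\varepsilon(M+1)}\le C_M\Delta^{\varepsilon M-\nu-1/2}\to0.
\]
The two drifts differ by $\omega_*L^{1-\beta}\ge\omega_*\Delta^{(1-\beta)/2+\varepsilon}$, and \eqref{const} completes the proof.
\end{proof}

\end{document}
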